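# Forward Switching Structure of One-Sided Lipschitz Subanalytic Differential Inclusions, with Applications to Circular Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We study differential inclusions whose right-hand side is globally subanalytic and one-sided Lipschitz. Examples, when the data are subanalytic, are convex sweeping processes, passive complementarity systems over circular or semidefinite cones, and a class of Coulomb friction models. We prove that, forward in time, every such inclusion is a finite hybrid system. The space of times and states splits into finitely many subanalytic manifolds, and the piece containing the initial point determines whether a solution exists and which analytic differential equation it follows next. Thus switching times never accumulate from the right, although they may accumulate from the left. Every solution also has an asymptotic Puiseux expansion to the right of each instant. For projected dynamics on a closed convex subanalytic set, the solutions from a given point are $C^k$ up to the initial time for all analytic fields if and only if the projection is parabolically differentiable of order $k$ at that point. For circular cones these solutions are $C^\infty$ from the right, but their Taylor series can diverge.

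**Keywords** Parabolic derivative · Circular cone · Differential inclusion · Mode selection · Zeno behavior · Subanalytic set

**Mathematics Subject Classification** 34A60 · 49J52 · 90C33 · 32B20 · 03C64

## 1 Introduction

Parabolic derivatives [1] describe a nonsmooth mapping by its action on curves. Zhou, Tang and Chen [2] computed them for the vector-valued functions associated with circular cones, including the projection. They also found that these functions can fail to be twice Fréchet differentiable even when the underlying scalar function is a polynomial. This suggests asking how far expansions along one-sided curves can replace smoothness for nonpolyhedral constraints. The question matters most in dynamics, where the unknown is a curve and the circular cone appears as the Coulomb friction cone. Systems with conic constraints [3] are commonly treated as hybrid systems, which follow one smooth mode, such as sticking or sliding, until the next event. That treatment presupposes that there is a next mode after each instant and that a finite rule selects it.

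For complementarity systems over the orthant, mode selection by series expansions was developed in [4–6]. Accumulation of switching times, known as Zeno behavior, has been excluded for classes of piecewise analytic vector fields [7,8], for strongly regular systems with polyhedral constraints [9,10], and for compliant contact with polygonal friction laws [11]. These non-Zeno results cover both directions of time. They rely on finitely many analytic pieces that extend across the switching surfaces, a structure that the circular cone lacks at its vertex. Power series have also been used to prove well-posedness for particles with impacts and Coulomb friction [12,13], and a class of regular solutions of polynomial differential variational inequalities is considered in [14]. To our knowledge, no general switching theorem is available for discontinuous systems with nonpolyhedral constraints.

In this paper, we settle the forward problem for all globally subanalytic, one-sided Lipschitz inclusions. The right-hand side may be discontinuous, unbounded or empty-valued, and no constraint qualification is imposed. The main result, Theorem 5.2, gives finitely many analytic modes and a finite table that selects the next one. Example 5.1 shows that the backward statement is false in this class. For projected dynamics, Theorem 6.1 shows that parabolic differentiability of the projection is exactly the condition for one-sided smoothness of trajectories, and that the derivative computed in [2] gives the initial acceleration. Example 6.1 shows that the resulting series can diverge for a single three-dimensional cone, so the main theorem cannot be proved by constructing solutions that are analytic up to the initial time.

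The proof builds a formal solution by resolvent steps, using the step length $t/\alpha$ to find the term of order $t^\alpha$. We then bound the denominators of the exponents and show that a finite truncation determines the next mode of the true solution. Two ingredients adapt known ideas. The passage to the limit in Theorem 4.1 is an ultrametric fixed point argument as in [15]. Lemma 4.1 is a version, for well-ordered supports and non-Archimedean coefficients, of results of Grigoriev and Singer [16] and Matusinski and Rolin [17]; its proof follows Kaplansky's method [18].

## 2 Preliminaries

For $0<\theta<\pi/2$, the circular cone is $\mathcal L_\theta:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|\le x_1\tan\theta\}$. Its projection is given by [2]

$$\Pi_{\mathcal L_\theta}(x)=(x_1-\|x_2\|\cot\theta)_+\sin^2\theta\begin{bmatrix}1\\-\bar x_2\cot\theta\end{bmatrix}+(x_1+\|x_2\|\tan\theta)_+\cos^2\theta\begin{bmatrix}1\\ \bar x_2\tan\theta\end{bmatrix},\tag{1}$$

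where $\bar x_2=x_2/\|x_2\|$, or any unit vector if $x_2=0$.

A Lipschitz mapping $\Psi$ is *parabolically differentiable of order $k$* at $x$ if, for each polynomial curve $P$ with $P(0)=x$, there is a polynomial curve $Q$ with $\Psi(P(t))=Q(t)+o(t^k)$ as $t\downarrow0$. For $k=2$ this is the notion studied in [2], and

$$\Psi\big(x+td+\tfrac12t^2w+o(t^2)\big)=\Psi(x)+t\Psi'(x;d)+\tfrac12t^2\Psi''(x;d,w)+o(t^2).\tag{2}$$

A *restricted analytic function* is a power series converging near a cube $[-1,1]^m$ and set equal to zero outside the cube. The ordered real field with these functions is denoted by $\mathbb R_{\rm an}$. We call a set *definable* if it is definable in $\mathbb R_{\rm an}$, that is, globally subanalytic. Semialgebraic sets and graphs of analytic functions on compact boxes are definable. We use the following standard facts freely [19]: closure under first-order definitions, definable choice, analytic cell decomposition, dimension theory, and convergent Puiseux expansions of definable functions of one variable.

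We consider the inclusion

$$\dot x(t)\in F(t,x(t))\tag{3}$$

under the following standing assumption.

**(A)** The mapping $F:\mathbb R\times\mathbb R^n\rightrightarrows\mathbb R^n$ has a definable graph, and there is $L\ge0$ such that

$$\langle v-\tilde v,x-\tilde x\rangle\le L\|x-\tilde x\|^2\quad\text{whenever }v\in F(t,x),\ \tilde v\in F(t,\tilde x).\tag{4}$$

Empty values are allowed, so local hypotheses are covered by restricting $F$ to a box. A *solution from $(t_0,x_0)$* is an absolutely continuous function on some $[t_0,t_1]$, $t_1>t_0$, that satisfies $x(t_0)=x_0$ and (3) almost everywhere. If $x$ is a solution and $p$ is absolutely continuous with $\dot p-e\in F(t,p)$, Gronwall's inequality gives

$$\|x(t)-p(t)\|\le \exp(L(t-s))\Big(\|x(s)-p(s)\|+\int_s^t\|e\|\Big),\qquad s\le t.\tag{5}$$

In particular, solutions are unique forward in time. We call $F$ *maximal* if $x\mapsto Lx-F(t,x)$ is maximal monotone for each $t$.

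**Lemma 2.1** *Every $F$ satisfying (A) has a maximal extension satisfying (A).*

*Proof* For each $t$, the rule $x+a\mapsto x-a$, where $a\in Lx-F(t,x)$, defines a nonexpansive mapping on a subset of $\mathbb R^n$. By the definable Kirszbraun theorem [21, Theorem A and Corollary 5.13], a definable family of nonexpansive mappings extends to a definable family of nonexpansive mappings on $\mathbb R^n$. By Minty's theorem [20], these extensions correspond to maximal monotone operators. □

Suppose that $F$ is maximal, $h>0$ and $hL\le1/2$. By Minty's theorem, the inclusion $x-z\in hF(t,x)$ has a unique solution $x=J_{t,h}(z)$. The resolvent $J$ is definable, and (4) yields

$$\|J_{t,h}(z)-J_{t,h}(\tilde z)\|\le2\|z-\tilde z\|.\tag{6}$$

For maximal $F$, we introduce the definable set

$$X:=\Big\{(t_0,x_0):\lim_{h\downarrow0}J_{t_0+h,h}(x_0)=x_0\Big\}.$$

We also need two published results on $\mathbb R_{\rm an}$; see [22] and [23, Sects. 2 and 3].

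**(F1)** Every definable set is a finite Boolean combination of sign conditions on *terms*. A term is built from coordinates and real constants by ring operations, inversion (with $0^{-1}=0$) and restricted analytic functions. Consequently, embeddings between elementary extensions of $\mathbb R_{\rm an}$ are elementary.

**(F2)** Let $\Gamma$ be a divisible ordered abelian group. The Hahn field $\mathbb R((s^\Gamma))$ of series with well-ordered support, with restricted analytic functions evaluated by Taylor series, is an elementary extension of $\mathbb R_{\rm an}$. Every elementary extension of $\mathbb R_{\rm an}$ embeds in such a field.

Throughout, $\mathbb E$ is one of these Hahn fields. The case $\mathbb E=\mathbb R$ suffices for a single trajectory; the other fields will give uniformity in the initial point. Let

$$\mathbb H:=\mathbb E((\tau^{\mathbb Q})).$$

This is the Hahn field of the lexicographic product $\mathbb Q\times\Gamma$, so the inclusions $\mathbb R\subset\mathbb E\subset\mathbb H$ are elementary. Definable sets and mappings extend to these fields with the same first-order properties, and we keep the same symbols for them.

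For $\xi\in\mathbb H^m$, let $\operatorname{ord}\xi\in\mathbb Q\cup\{\infty\}$ be the least exponent of $\tau$ in $\xi$. Put $\mathfrak m:=\{\xi\in\mathbb H:\operatorname{ord}\xi>0\}$. We write $\xi'$ for the termwise derivative in $\tau$, and $\mathcal D\xi:=\tau\xi'$. Three properties of $\mathbb H$ will be used.

**(H1)** If $f$ is restricted analytic, $b\in\mathbb E^m$, $z\in\mathfrak m^m$ and $b+z\in[-1,1]^m$, then $f(b+z)=\sum_\nu\partial^\nu f(b)z^\nu/\nu!$. This follows by regrouping the Taylor series that defines $f$.

**(H2)** If $g$ is definable and $C^1$ on an open definable set whose extension contains $\xi$, then $g(\xi)'=\mathcal Jg(\xi)\xi'$, where $\mathcal Jg$ is the Jacobian. For restricted analytic $g$ this follows from (H1), and that case implies the general one by [24, Lemma 2.9].

**(H3)** A first-order property with parameters in $\mathbb E$ holds at $\tau$ if and only if it holds at all sufficiently small $h>0$ in $\mathbb E$. Indeed, by o-minimality its truth value is constant on some interval $(0,\delta)$ with $\delta\in\mathbb E$, and $0<\tau<\delta$.

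When $\mathbb E=\mathbb R$ and $g$ is a definable function of one variable, $g(\tau)$ is its Puiseux series at $0^+$.

## 3 Modes and Test Arcs

A *patch* is a nonempty definable set $M\subset\mathbb R\times\mathbb R^n$ that is the graph of an analytic mapping over an open subset of a coordinate subspace, with $t$ either constant on $M$ or one of the independent variables. Analytic cells are patches. When $t$ is independent, we write

$$M=\{(t,\psi(t,y)):(t,y)\in U\},\qquad\pi\psi(t,y)=y,\tag{7}$$

where $U\subset\mathbb R\times\mathbb R^d$ is open, $0\le d\le n$, and $\pi:\mathbb R^n\to\mathbb R^d$ is a coordinate projection. For $(t,x)\in M$, put

$$V_M(t,x):=\{v\in F(t,x):(1,v)\text{ is tangent to }M\text{ at }(t,x)\}.$$

The patch is *transient* if $V_M$ is empty everywhere. It is a *mode* if $V_M$ is single-valued and analytic on all of $M$. A mode has the form (7), and

$$V_M(t,\psi)=\psi_t+\psi_yG,\qquad\text{where } G(t,y):=\pi V_M(t,\psi(t,y)).$$

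Thus $\psi$ carries solutions of $\dot y=G(t,y)$ to solutions of (3).

Let $\mathcal S$ be a finite family of definable subsets of $\mathbb R^{1+n}$ and of $\mathbb R^{1+2n}$. We call $M$ *compatible* with $\mathcal S$ if $M$ is contained in or disjoint from each member of the first kind, and the graph of $V_M$ is contained in or disjoint from each member of the second kind.

**Lemma 3.1** *Assume (A), and let $Z\subset\mathbb R^{1+n}$ be nonempty, closed and definable. There is a closed definable set $Z'\subset Z$ with $\dim Z'<\dim Z$ such that $Z\setminus Z'$ is a finite disjoint union of modes and transient patches, each open in $Z$ and compatible with $\mathcal S$.*

*Proof* Decompose $Z$ into analytic cells, and let $M$ be a cell of top dimension. We claim that the set where $V_M$ has at least two elements has empty interior in $M$.

Otherwise $M$ has the form (7). By definable choice and cell decomposition, there are continuous mappings $w_1,w_2$ on an open subset of $U$, nowhere equal, with $v_i:=\psi_t+\psi_yw_i\in F(t,\psi)$. Fix a point $(t,y)$ of this subset and put $w:=w_1(t,y)-w_2(t,y)$. By (4),

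$$\langle v_1(t,y+sw)-v_2(t,y),\ \psi(t,y+sw)-\psi(t,y)\rangle\le O(s^2).$$

Dividing by $s$ and letting $s\downarrow0$ gives $\|\psi_yw\|^2\le0$. This contradicts $\pi\psi_yw=w\ne0$ and proves the claim.

A further cell decomposition now gives disjoint patches $M_1,\dots,M_r$, open in the cells of top dimension, which cover $Z$ up to a set of smaller dimension. Each of them is compatible with $\mathcal S$ and is either a mode or transient. Let $Z'$ be the closure of

$$\Big(Z\setminus\bigcup_iM_i\Big)\cup\bigcup_i(\overline{M_i}\setminus M_i).$$

Then $\dim Z'<\dim Z$, and the sets $M_i\setminus Z'$ have the required properties. □

An *adapted partition* is a finite partition of $\mathbb R^{1+n}$ into modes and transient patches. Repeated use of Lemma 3.1 gives one that is compatible with $\mathcal S$.

We say that a curve $x$ *enters* a set $Y\subset\mathbb R^{1+n}$ at $t_0$ if $(t,x(t))\in Y$ on some interval $(t_0,t_0+\varepsilon)$. The following finite test guarantees entry into a mode.

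**Definition 3.1** Let $M$ be a mode and $N$ a positive integer. A finite sum $c(h)=\sum_{j=0}^kb_jh^{j/q}$ with $b_j\in\mathbb R^d$ is a *test arc of accuracy $N$* for $M$ at $(t_0,x_0)$ if the following hold for $p(h):=\psi(t_0+h,c(h))$:

(i) for all small $h>0$, we have $(t_0+h,y)\in U$ whenever $\|y-c(h)\|\le h^N$;

(ii) for all small $h>0$, we have $\|\dot p(h)-V_M(t_0+h,p(h))\|\le h^N$;

(iii) $p(h)\to x_0$ as $h\downarrow0$.

For fixed $M,N,q,k$, these are first-order conditions on $(t_0,x_0,b_0,\dots,b_k)$. Hence they also make sense over $\mathbb E$.

**Lemma 3.2** *Assume (A), and let $c$ be a test arc of accuracy $N$ for $M$ at a real point $(t_0,x_0)$. There is a continuous curve $x$ with $x(t_0)=x_0$ that enters $M$ and, for small $h=t-t_0>0$, satisfies $\dot x=V_M(t,x)$ and $\|x(t)-p(h)\|\le h^{N+1}$.*

*Proof* We may take $t_0=0$. Choose $\varepsilon<1$ such that $\exp(L\varepsilon)\le2$ and (i), (ii) hold on $(0,\varepsilon]$. For $0<s<\varepsilon$, let $y_s$ solve $\dot y=G(t,y)$ with $y_s(s)=c(s)$, and put $x_s(t):=\psi(t,y_s(t))$. As long as $y_s$ exists in $[s,\varepsilon]$, inequality (5) gives

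$$\|y_s(t)-c(t)\|\le\|x_s(t)-p(t)\|\le\frac{2t^{N+1}}{N+1}\le t^{N+1}.$$

By (i), the graph of $y_s$ stays in a compact subset of $U$. Hence $y_s$ exists on $[s,\varepsilon]$.

For $0<r<s\le t\le\varepsilon$, inequality (5) also gives $\|x_r(t)-x_s(t)\|\le2s^{N+1}$. Therefore, as $s\downarrow0$, the curves $y_s$ converge locally uniformly on $(0,\varepsilon]$ to a solution $y$ of $\dot y=G(t,y)$ in $U$. The curve $x(t):=\psi(t,y(t))$ satisfies the stated estimate, and it tends to $x_0$ by (iii). □

## 4 Formal Solutions

In this section, we show that test arcs exist at every point of $X$. We first solve the inclusion in $\mathbb H$.

**Theorem 4.1** *Let $F$ be maximal and satisfy (A), and let $(t_0,x_0)\in\mathbb E^{1+n}$ belong to $X$. There is $\hat x\in\mathbb H^n$ with*

$$\hat x'\in F(t_0+\tau,\hat x),\qquad\operatorname{ord}(\hat x-x_0)>0.$$

*Proof* For rational $\alpha>0$ and $p\in\mathbb H^n$, put

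$$J_\alpha:=J_{t_0+\tau,\,\tau/\alpha},\qquad R_\alpha(p):=J_\alpha(p-\alpha^{-1}\mathcal Dp)-p.$$

Thus $r=R_\alpha(p)$ is characterized by

$$p'+\alpha r/\tau\in F(t_0+\tau,p+r).\tag{8}$$

We record three consequences of (6).

First, for any rational $\beta>0$, relation (8) can be rewritten as

$$p+r=J_\beta\big(p-\beta^{-1}\mathcal Dp+(1-\alpha/\beta)r\big).$$

Hence $\|R_\beta(p)-r\|\le2|1-\alpha/\beta|\,\|r\|$, and so $\operatorname{ord}R_\beta(p)\ge\operatorname{ord}R_\alpha(p)$. By symmetry, $\rho(p):=\operatorname{ord}R_\alpha(p)$ is independent of $\alpha$.

Second, $\mathcal D$ does not decrease the order. Therefore

$$\operatorname{ord}\big(R_\alpha(p)-R_\alpha(\tilde p)\big)\ge\operatorname{ord}(p-\tilde p).\tag{9}$$

Third, suppose that $0<\rho(p)<\infty$. Choose $\alpha:=\rho(p)$ and $r:=R_\alpha(p)$. Then

$$R_\alpha(p+r)=J_\alpha\big(p-\alpha^{-1}\mathcal Dp+r-\alpha^{-1}\mathcal Dr\big)-J_\alpha\big(p-\alpha^{-1}\mathcal Dp\big).$$

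The leading term of $r$ cancels in $r-\alpha^{-1}\mathcal Dr$. Consequently,

$$\rho(p+r)>\rho(p).\tag{10}$$

Now put $B(p):=\{\tilde p:\operatorname{ord}(\tilde p-p)\ge\rho(p)\}$. By (9), $\tilde p\in B(p)$ implies $\rho(\tilde p)\ge\rho(p)$ and $B(\tilde p)\subset B(p)$. The definition of $X$ and (H3) give $\rho(x_0)>0$.

Consider the balls $B(p)$ with $p\in B(x_0)$. Every chain $\{B(p_i)\}$ of them has a common point $p$: at an exponent smaller than some $\rho(p_i)$ take the coefficient of $p_i$, and at all other exponents take zero. These choices are consistent, and the resulting support is well ordered. The ball $B(p)$ is a lower bound for the chain.

By Zorn's lemma there is a minimal ball $B(\hat x)$. If $\rho(\hat x)$ were finite, (10) would produce a smaller one. Hence $R_\alpha(\hat x)=0$, and (8) completes the proof. □

The exponents of a Hahn series may accumulate at a finite value, in which case its finite truncations do not approximate it to high order. The next lemma excludes this for solutions of definable differential equations.

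**Lemma 4.1** *Let $y\in\mathbb H$ and $\xi:=(y,\mathcal Dy,\dots,\mathcal D^my)$. Suppose that $\xi$ lies in a set $Z\subset\mathbb H^{m+1}$ that has empty interior and is definable with parameters in $\mathbb E\cup\{\tau\}$. Then all exponents of $y$ lie in $q^{-1}\mathbb Z$ for some positive integer $q$.*

*Proof* Suppose that no such $q$ exists. We show in three steps that $Z$ contains a ball.

*Step 1: A ring of functions.* Put $q_0:=1$. Given $q_k$, let $\gamma_k$ be the least exponent of $y$ outside $q_k^{-1}\mathbb Z$, and let $q_{k+1}$ be a positive multiple of $(k+1)q_k$ with $\gamma_k\in q_{k+1}^{-1}\mathbb Z$. The sequence $\gamma_k$ is strictly increasing, and the groups $q_k^{-1}\mathbb Z$ exhaust $\mathbb Q$.

Let $\xi_k$ be the part of $\xi$ with exponents less than $\gamma_k$. It is a finite sum with exponents in $q_k^{-1}\mathbb Z$, and

$$\xi-\xi_k=a_k\tau^{\gamma_k}(1,\gamma_k,\dots,\gamma_k^m)+\text{higher-order terms},\qquad 0\ne a_k\in\mathbb E.\tag{11}$$

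For $k\ge1$, consider the decreasing balls $\mathcal B_k:=\xi_k+\tau^{\gamma_{k-1}}\mathfrak m^{m+1}$, all of which contain $\xi$. Let $\mathcal A_k$ consist of the functions $g$ on $\mathcal B_k$ of the form

$$g(\xi_k+\tau^{\gamma_{k-1}}u)=\tau^a\Phi(\tau^{1/q_k},u),\qquad a\in q_k^{-1}\mathbb Z,\quad\Phi\in\mathbb E[[T,u]].\tag{12}$$

This ring is closed under partial differentiation. Restriction maps $\mathcal A_k$ into $\mathcal A_{k+1}$, because the corresponding substitution in $\Phi$ has no constant term. Let $\mathcal A$ be the union of these rings, with two functions identified if they agree on some $\mathcal B_k$.

*Step 2: Every nonzero $g\in\mathcal A$ has a representation (12) with $\Phi(0,0)\ne0$.* Start from any representation (12), and expand

$$g(\xi+z)=\sum_{j\ge0}g_j(z),\qquad\operatorname{ord}z>\gamma_{k-1},$$

where $g_j$ is a homogeneous polynomial of degree $j$ over $\mathbb H$. Let $\beta_j$ be the least order of its coefficients. Then $\beta_j\ge a-j\gamma_{k-1}$, and some $\beta_j$ is finite.

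For $l\ge k$, the minimum of $\beta_j+j\gamma_l$ over $j$ is thus attained on a finite set $I_l$. Since $\gamma_{l+1}>\gamma_l$, we have $\max I_{l+1}\le\min I_l$. Hence there is $\mu$ with $I_l=\{\mu\}$ for all large $l$.

Suppose that $\mu\ge1$. Choose a monomial of $g_\mu$ whose coefficient has order $\beta_\mu$, and apply to $g$ a partial derivative of order $\mu-1$ that does not annihilate this monomial. The new coefficient orders satisfy $\tilde\beta_j\ge\beta_{j+\mu-1}$, with equality for $j=1$. To reach a contradiction, we may therefore assume $\mu=1$.

The coefficient of $\tau^{\beta_1}$ in $g_1$ is a nonzero linear form over $\mathbb E$. It vanishes at $(1,\gamma_l,\dots,\gamma_l^m)$ for at most $m$ values of $l$. By (11) and $I_l=\{1\}$, we obtain

$$\operatorname{ord}g(\xi_l)=\beta_1+\gamma_l\quad\text{for all large }l.$$

By (12), all exponents of $g(\xi_l)$ lie in $q_l^{-1}\mathbb Z$. For large $l$ this group contains $\beta_1$ but not $\gamma_l$, a contradiction.

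Thus $\mu=0$, and $\operatorname{ord}g$ is constant on $\mathcal B_l$ for large $l$. Represent $g$ on such a ball by (12), with $\Phi(0,u)\not\equiv0$. Let $r$ be the lowest degree in $\Phi(0,u)$, and choose $u_0\in\mathbb E^{m+1}$ at which the part of degree $r$ is nonzero. At $u=\tau^\delta u_0$, the order of $g$ is $a+r\delta$ for all small rational $\delta>0$. Hence $r=0$, as claimed.

*Step 3: Terms.* By Step 2, $\mathcal A$ is a field, and each of its elements has constant sign on some $\mathcal B_k$. It contains $\mathbb E$, $\tau$ and the coordinate functions.

Let $f$ be restricted analytic and $g_1,\dots,g_r\in\mathcal A$. On some $\mathcal B_k$ all the functions $g_i\pm1$ have constant sign. If $(g_1,\dots,g_r)$ lies outside the cube there, then $f(g_1,\dots,g_r)=0$. Otherwise, by Step 2, each $g_i$ has a representation (12) with $a\ge0$, and (H1) gives $f(g_1,\dots,g_r)\in\mathcal A$.

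It follows that every term with parameters in $\mathbb E\cup\{\tau\}$ belongs to $\mathcal A$. By (F1), $Z$ contains or is disjoint from some $\mathcal B_k$. Since $\xi\in Z$, it contains that ball, contrary to the hypothesis. □

For a mode (7), define analytic definable mappings on $U$ by

$$H_0:=\psi,\qquad H_{j+1}:=\partial_tH_j+(\partial_yH_j)G.$$

A solution in this mode satisfies $x^{(j)}=H_j(t,\pi x)$.

**Theorem 4.2** *In the setting of Theorem 4.1, fix an adapted partition. Then,*

*(a) the point $(t_0+\tau,\hat x)$ lies in a mode $M$, and $\hat x^{(j)}=H_j(t_0+\tau,\eta)$ for all $j$, where $\eta:=\pi\hat x$;*

*(b) $\hat x\in\mathbb E[[\tau^{1/q}]]^n$ for some positive integer $q$;*

*(c) for every large $N$, each sufficiently long truncation of $\eta$ is a test arc over $\mathbb E$ of accuracy $N$ for $M$ at $(t_0,x_0)$.*

*Proof* (a) The point lies in some patch $M$. This patch has the form (7), because $t_0+\tau\notin\mathbb R$. Differentiating $\hat x=\psi(t_0+\tau,\eta)$ by (H2) shows that $(1,\hat x')$ is tangent to $M$. Hence $M$ is not transient. It is therefore a mode, and $\eta'=G(t_0+\tau,\eta)$. The formulas follow from (H2) by induction.

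(b) Let $y$ be a component of $\hat x$. By (a), the vector $(y,\mathcal Dy,\dots,\mathcal D^dy)$ lies in the image of a mapping of $d$ variables that is definable with parameters $t_0,\tau$. This image has empty interior in $\mathbb H^{d+1}$, so Lemma 4.1 applies.

(c) Every positive element of $\mathbb H$ exceeds some power of $\tau$. Since $U$ is open, for large $N$ we have

$$(t_0+\tau,y)\in U\quad\text{whenever }\|y-\eta\|\le2\tau^N.\tag{13}$$

By (b), the finite truncations $c$ of $\eta$ satisfy $(c,c')\to(\eta,\eta')$ in the order topology of $\mathbb H$. By continuity, every sufficiently long truncation satisfies

$$\|c-\eta\|\le\tau^N,\qquad\|\psi(t_0+\tau,c)-\hat x\|\le\tau^N,$$

$$\big\|\psi_y(t_0+\tau,c)\big(c'-G(t_0+\tau,c)\big)\big\|\le\tau^N.$$

Thus conditions (i) and (ii) of Definition 3.1 hold at $h=\tau$, and $\operatorname{ord}(\psi(t_0+\tau,c)-x_0)>0$. Property (H3) now gives (i)–(iii) over $\mathbb E$. □

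## 5 Switching Structure

We return to real solutions and begin with the maximal case.

**Theorem 5.1** *Let $F$ be maximal and satisfy (A), and fix an adapted partition. Then,*

*(a) a solution from $(t_0,x_0)$ exists if and only if $(t_0,x_0)\in X$;*

*(b) this solution enters a mode and has an asymptotic expansion*

$$x(t_0+h)\sim x_0+\sum_{j\ge1}a_jh^{j/q}\qquad(h\downarrow0)\tag{14}$$

*for some positive integer $q$, which may be differentiated term by term any number of times;*

*(c) for each mode $M$, the set $E_M$ of initial points whose solution enters $M$ is definable.*

*Proof* Let $x$ be a solution from $(t_0,x_0)$. For almost every small $h>0$, with $t=t_0+h$, we have $x(t)=J_{t,h}(x(t)-h\dot x(t))$. By (6),

$$\|J_{t_0+h,h}(x_0)-x_0\|\le3\|x(t)-x_0\|+2h\|\dot x(t)\|.$$

Since $\dot x$ is integrable, the right side has essential lower limit zero. The left side is definable in $h$, so it has a limit in $[0,\infty]$. Hence $(t_0,x_0)\in X$.

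Conversely, let $(t_0,x_0)\in X$. Theorem 4.2 with $\mathbb E=\mathbb R$ and Lemma 3.2 give a curve $x$ that is continuous at $t_0$, enters a mode $M$, and solves (3) for small $t-t_0>0$. Letting $s\downarrow t_0$ in (5) shows that its germ does not depend on the test arc.

Fix integers $j\ge0$ and $m\ge1$. Choose $N$ so large that (13) holds and

$$\|H_j(t_0+\tau,y)-\hat x^{(j)}\|\le\tau^m\quad\text{whenever }\|y-\eta\|\le2\tau^N.$$

Let $c$ be a truncation of $\eta$ that is a test arc of accuracy $N$ and satisfies $\|c-\eta\|\le\tau^N$. By (H3), for all small $h>0$,

$$\|H_j(t_0+h,y)-H_j(t_0+h,c(h))\|\le2h^m\quad\text{whenever }\|y-c(h)\|\le h^N.$$

By Lemma 3.2, we may take $y=\pi x(t_0+h)$, and then the first term is $x^{(j)}(t_0+h)$. The second term is a convergent Puiseux series that agrees with $\hat x^{(j)}$ below order $m$. This proves (14) and its differentiated versions. In particular, $\dot x(t_0+h)=O(h^{-1+1/q})$, so $x$ is absolutely continuous up to $t_0$. Parts (a) and (b) follow.

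For (c), let $E_{M,N,q,k}$ be the definable set of points of $X$ that admit a test arc with the indicated data. We claim that finitely many of these sets cover $X$. Otherwise, by the compactness theorem of first-order logic, some elementary extension of $\mathbb R_{\rm an}$ contains a point of $X$ outside all of them. By (F1) and (F2), we may take this extension to be a Hahn field $\mathbb E$. This contradicts Theorem 4.2(c).

By Lemma 3.2 and (5), we have $E_{M,N,q,k}\subset E_M$. The sets $E_M$ are pairwise disjoint. Hence $E_M$ is the union of the members of the finite cover whose first index is $M$. □

We now remove maximality and arrange that the next mode depends only on the current patch.

**Theorem 5.2** *Let $F$ satisfy (A), and let $\mathcal S$ be a finite family of definable subsets of $\mathbb R^{1+n}$ and $\mathbb R^{1+2n}$. There are an adapted partition $\mathcal M$ compatible with $\mathcal S$, a subfamily $\mathcal M_0$, and a mapping $\sigma$ from $\mathcal M_0$ to the modes of $\mathcal M$, such that the following hold for every $M\in\mathcal M$ and $(t_0,x_0)\in M$.*

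*(a) A solution from $(t_0,x_0)$ exists if and only if $M\in\mathcal M_0$.*

*(b) If $M\in\mathcal M_0$, there is $\varepsilon>0$ such that the solution satisfies*

$$(t,x(t))\in\sigma(M),\qquad\dot x(t)=V_{\sigma(M)}(t,x(t))\qquad\text{for }t_0<t<t_0+\varepsilon.$$

*(c) This solution has an expansion (14), which may be differentiated term by term any number of times.*

*Here $\varepsilon$ and $q$ may depend on the initial point.*

*Proof* For a definable set $Y\subset\mathbb R^{1+n}$, let $E(Y)$ be the set of points from which a solution exists and enters $Y$. Let $\tilde F$ be a maximal extension of $F$. Apply Theorem 5.1 to $\tilde F$ and to an adapted partition for $\tilde F$ that is compatible with $Y$ and with the graph of $F$.

Every solution for $F$ is a solution for $\tilde F$. This proves (c) and shows that

$$\text{every solution enters either }Y\text{ or its complement}.\tag{15}$$

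A solution for $\tilde F$ that enters a mode $M$ is initially a solution for $F$ exactly when the graph of $V_M$ lies in that of $F$. Hence $E(Y)$ is the union of the sets $E_M$ over those modes $M\subset Y$ that have this property. In particular, $E(Y)$ is definable.

We now construct $\mathcal M$ for $F$ itself. Put $Z_0:=\mathbb R^{1+n}$. At stage $j$, apply Lemma 3.1 to $Z_j$, with $\mathcal S$ enlarged by $E(\mathbb R^{1+n})$ and by the sets $E(M')$ for all patches $M'$ from earlier stages. Put $Z_{j+1}:=Z_j'$. The dimension decreases at each stage, so the process ends with an adapted partition.

Let $\mathcal M_0$ consist of the patches contained in $E(\mathbb R^{1+n})$. This gives (a). For a patch $M\in\mathcal M_0$ from stage $j$, there are two cases.

Case 1: $M\subset E(M')$ for an earlier patch $M'$. Put $\sigma(M):=M'$.

Case 2: $M$ is disjoint from all these sets $E(M')$. By (15), each solution from $M$ initially avoids every earlier patch, so it stays in $Z_j$. Since $M$ is open in $Z_j$, it initially stays in $M$. Put $\sigma(M):=M$.

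In both cases, every solution from $M$ enters $\sigma(M)$. A patch containing an arc of a solution is not transient. Hence $\sigma(M)$ is a mode, and (b) follows. □

Let $x$ be a solution on $[t_0,t_1]$. Call $t$ a *switching time* if the graph of $x$ does not stay in a single patch of $\mathcal M$ on any relative neighborhood of $t$.

**Corollary 5.1** *Under (A), the switching times of a solution form a closed, well-ordered, and hence countable set $\Sigma$. The solution is analytic on $(t_0,t_1)\setminus\Sigma$. If $-F$ also satisfies (4), then $\Sigma$ is finite.*

*Proof* The set $\Sigma$ is closed by definition. By Theorem 5.2(b), it contains no strictly decreasing infinite sequence. Outside $\Sigma$, the solution locally solves an analytic differential equation. Under the additional hypothesis, (15) applies to $(t,x)\mapsto-F(-t,x)$ and excludes accumulation from the left as well. □

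We next verify (A) for three families of conic systems. Below, $N_K$ denotes the normal cone and $K^*$ the dual cone.

**Corollary 5.2** *Theorem 5.2 applies to each of the following systems, provided that all data are definable.*

*(a) The sweeping process $\dot x\in f(t,x)-N_{K(t)}(x)$, where each $K(t)$ is closed and convex, and $f$ is Lipschitz in $x$ uniformly in $t$.*

*(b) The complementarity system*

$$\dot x=Ax+Bu+f(t),\qquad K\ni u\perp Cx+Du+g(t)\in K^*,$$

*where $K$ is a closed convex cone and the system is passive: for some symmetric positive definite $P$, we have $\langle Px,Ax+Bu\rangle\le\langle u,Cx+Du\rangle$ for all $x,u$.*

*(c) The Coulomb friction model*

$$P\ddot z=f(t,z,\dot z)+\sum_{i=1}^rB_i^T\lambda_i,\qquad\lambda_i\in\operatorname*{argmin}_\lambda\{\langle\lambda,B_i\dot z\rangle:(\nu_i(t,z,\dot z),\lambda)\in\mathcal L_{\theta_i}\},$$

*where $P$ and $B_i$ are constant, $P$ is symmetric positive definite, and $f$ and the normal forces $\nu_i\ge0$ are Lipschitz in $(z,\dot z)$ uniformly in $t$.*

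*Proof* By a linear change of variables, it suffices to check (4) in some inner product. Part (a) follows from monotonicity of normal cones.

For (b), two complementary pairs $(u,w)$ and $(\tilde u,\tilde w)$ satisfy $\langle u-\tilde u,w-\tilde w\rangle\le0$. Passivity then gives (4) with $L=0$ in the inner product defined by $P$.

For (c), write $w=B_i\dot z$ and $\lambda_i=-\nu_is\tan\theta_i$, with $s\in\partial\|\cdot\|(w)$. This subdifferential is monotone and bounded by one, so

$$-\langle\nu_is-\tilde\nu_i\tilde s,\,w-\tilde w\rangle\le|\nu_i-\tilde\nu_i|\,\|w-\tilde w\|.$$

Summing over $i$ gives (4) for the state $(z,\dot z)$ with the squared norm $\|z\|^2+\langle P\dot z,\dot z\rangle$. □

In (c), one may include the sets $\{B_i\dot z=0\}$ and $\{\nu_i=0\}$ in $\mathcal S$. After each instant, the pattern of sticking, sliding and unloaded contacts is then constant for some time, and it is determined by the current patch.

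The next example shows that the restriction to forward time is necessary, and that (4) cannot be dropped.

*Example 5.1* Identify $\mathbb R^2$ with $\mathbb C$, and put $F(z):=-(1+i)z/|z|^{1/2}$, $F(0):=0$. This field is continuous and semialgebraic. In the polar orthonormal frame, the Jacobian of $-F$ is

$$|z|^{-1/2}\begin{bmatrix}1/2&-1\\1/2&1\end{bmatrix},$$

whose symmetric part is positive definite. Hence (4) holds with $L=0$. The solution $z=r\exp(i\log r)$, $r=(1-t/2)^2$, crosses the real axis infinitely often as $t\uparrow2$. So the backward analogue of (15) fails. Reversing time shows that (15) itself fails for the continuous semialgebraic field $-F$.

## 6 Parabolic Differentiability and Smoothness of Trajectories

We now determine when fractional exponents occur in (14) for the projected system

$$\dot x\in f(t,x)-N_K(x),\qquad x(0)=x_0\in K.\tag{16}$$

Here $K$ is closed, convex and definable, and $f$ is analytic near $(0,x_0)$. A local solution exists by the classical theory [20]. Theorem 5.2 applies after restricting $f$ to a box.

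**Theorem 6.1** *Let $K$ be closed, convex and definable, let $x_0\in K$, and let $k$ be a positive integer. The following statements are equivalent.*

*(a) The projection $\Pi_K$ is parabolically differentiable of order $k$ at $x_0$.*

*(b) For every $f$ analytic near $(0,x_0)$, the solution of (16) is $C^k$ on some interval $[0,\varepsilon)$.*

*Moreover, if they hold with $k=2$, then*

$$d:=\dot x(0^+)=\Pi_K'(x_0;f_0),\qquad\ddot x(0^+)=\Pi_K''\Big(x_0;\frac{f_0+d}{2},\,f_1\Big),\tag{17}$$

*where $f_0:=f(0,x_0)$ and $f_1:=\partial_tf(0,x_0)+\partial_xf(0,x_0)d$.*

*Proof* Since $f-\dot x\in N_K(x)$, for every $\alpha>0$ and all small $t>0$ we have

$$x=\Pi_K\Big(x+\frac t\alpha\big(f(t,x)-\dot x\big)\Big).\tag{18}$$

"(a) ⇒ (b)" Suppose that the least noninteger exponent occurring in (14) is $\alpha<k$. The term of order $t^\alpha$ cancels in $x-t\dot x/\alpha$. Hence the argument of $\Pi_K$ in (18) equals $P(t)+o(t^\alpha)$, where $P$ is a polynomial with $P(0)=x_0$. By (a) and nonexpansiveness of $\Pi_K$, the curve $x$ is a polynomial plus $o(t^\alpha)$, a contradiction. Thus all noninteger exponents exceed $k$. By Theorem 5.2(c), the derivatives of $x$ up to order $k$ have finite limits at $0^+$.

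"(b) ⇒ (a)" Suppose that (a) fails along a polynomial curve $P$. The curve $\Pi_K(P(t))$ is definable, so

$$\Pi_K(P(t))=Q(t)+at^\alpha+o(t^\alpha),$$

where $Q$ is a polynomial with $Q(0)=x_0$, $a\ne0$, and $\alpha\in(0,k)$ is not an integer. Take the polynomial field $f(t):=\dot Q(t)+\alpha(P(t)-Q(t))/t$, and put $e:=x-Q$. The argument of $\Pi_K$ in (18) is then $P+e-t\dot e/\alpha$. Therefore

$$\|e-at^\alpha\|\le\|e-t\dot e/\alpha\|+o(t^\alpha).\tag{19}$$

If the expansion of $e$ began with $bt^\beta$, where $b\ne0$ and $0<\beta<\alpha$, then (19) would give $1\le1-\beta/\alpha$. Hence $e=bt^\alpha+o(t^\alpha)$ for some $b$. The right side of (19) is then $o(t^\alpha)$, so $b=a$. Thus $x$ is not $C^k$ up to $0$.

Finally, let $k=2$. For $\alpha=1$, the argument of $\Pi_K$ in (18) is $x_0+tf_0+o(t)$. For $\alpha=2$, it is $x_0+\frac t2(f_0+d)+\frac12t^2f_1+o(t^2)$. Comparison with (2) gives (17). □

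For $K=\mathcal L_\theta$, the acceleration in (17) is given in closed form by [2, Theorem 3.3]. In this case all higher derivatives exist as well.

**Corollary 6.1** *If $K$ is a finite product of circular cones and $f$ is analytic near $(0,x_0)$, then the solution of (16) is $C^\infty$ on some $[0,\varepsilon)$ and analytic on $(0,\varepsilon)$.*

*Proof* Let $P=(P_1,P_2)$ be a polynomial curve. Either $P_2\equiv0$, or $P_2(t)=t^m\tilde P(t)$ with $\tilde P(0)\ne0$. In both cases, $\|P_2(t)\|$ and a choice of $\bar P_2(t)$ agree for small $t>0$ with functions analytic at $0$. By (1), the same holds for $\Pi_{\mathcal L_\theta}(P(t))$. So $\Pi_K$ is parabolically differentiable of every order, and Theorems 5.2 and 6.1 apply. □

Analyticity at the initial time can fail.

*Example 6.1* Let $K=\mathcal L_{\pi/4}\subset\mathbb R^3$, $x_0=0$ and $f(t)=(4t-1,\cos t,\sin t)$. Formulas (1) and (17) give $\dot x(0^+)=0$ and $\ddot x(0^+)=(2,2,0)$. For small $t>0$ we thus have $x\ne0$ and $\dot x\ne f$, so $x$ lies on the boundary of $K$ away from the vertex. By Corollary 6.1,

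$$x=r(1,\cos\varphi,\sin\varphi),\qquad r=t^2+O(t^3),\quad\varphi(0)=0,$$

with $r$ and $\varphi$ smooth up to $0$. The tangential components of (16) are

$$2\dot r=4t-1+\cos(t-\varphi),\qquad r\dot\varphi=\sin(t-\varphi).$$

Let $R(s)$ and $W(s)=\sum_k W_ks^k$ be the Taylor series of $r$ and $\sin(t-\varphi)$ in the variable $s=-t$. They satisfy

$$2R'=4s+1-\sqrt{1-W^2},\qquad W=R\,\big(1+(\arcsin W)'\big),\qquad R=s^2+\cdots.$$

The power series of $1-\sqrt{1-w^2}$ and $\arcsin w$ have nonnegative coefficients. By induction on the degree, so do $R$ and $W$. The second equation then gives $W_2=1$ and $W_{k+1}\ge kW_k$. Hence $W_k\ge(k-1)!$ for $k\ge2$, and the Taylor series of $x$ at $0$ diverges.

## 7 Conclusions

We have shown that a globally subanalytic, one-sided Lipschitz inclusion has finitely many analytic modes and a finite rule selecting the next one. The rule depends only on test arcs of bounded order, although the solutions need not be subanalytic and their expansions need not converge. In this sense, expansions along curves suffice to determine the forward switching of such systems. For projected dynamics on convex subanalytic sets, parabolic differentiability of the projection measures exactly the one-sided smoothness of the trajectories.

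Switching times can still accumulate from the left under (A), as Example 5.1 shows. We have not determined whether this can happen for the sweeping processes and friction models of Corollary 5.2. Our compactness argument also gives no explicit bound on the order of the test arcs; such a bound for products of circular cones would be useful in event-driven simulation.
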